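# FORGETTING IN ONE INTEGRAL: A SHORT PROOF OF THE WINDOWED BOUND FOR PARETOMEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory written by gradient descent can lose old content whenever it takes in new content. ParetoMem limits this loss by constraining each write with stored gradients, and its main theorem states that forgetting over a protection window is second order in the step size, apart from solver error. The existing proof expands the loss at every step, bounds the linear and curvature terms separately, and evaluates a double sum. We prove the theorem by bounding one derivative and integrating it. When step sizes are read as durations, the memory moves at bounded speed, and the rate of forgetting is at most linear in elapsed time, apart from the same error. The proof keeps the original hypotheses, covers all three solvers and every positive step-size schedule, and produces no curvature term. Two examples show that the leading constant and the solver term cannot be improved in general.

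## 1 INTRODUCTION

A language model that reads a long stream through a memory of fixed size must store each new chunk in a state that already holds the earlier ones. GradMem (Kuratov et al., 2026) writes such a state by descending a reconstruction loss at test time. ParetoMem (Anonymous, n.d.), which we call *the source*, adapts this to streams. It saves one gradient per chunk, the *anchor*, and permits later writes to oppose that anchor by an amount proportional to the distance travelled since it was saved.

The central guarantee for this rule is the **windowed forgetting bound** (Theorem 4 of the source). Its proof applies the descent lemma at each step, controls the linear term through a proposition on approximate Pareto safety, telescopes, and evaluates a sum over pairs of steps. The closest related analysis, by Ma et al. (2026), also separates a staleness term from a finite-step remainder at each update. These are the only two routes to the bound that we know.

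The separation is unnecessary. Staleness is the change in the old gradient *before* the current step, and the remainder comes from its change *during* that step. A single Lipschitz estimate covers both if it is applied at a point moving along the trajectory. The tolerance is controlled by the same distance, so it enters the same estimate.

This gives a proof with one preliminary lemma, that filtering does not lengthen a gradient, followed by one inequality and one integral. We obtain (i) the *full theorem*, without its curvature term, and (ii) *matching examples* for the two terms that remain. The complete proof of the theorem is in Appendices D.1–D.2. Interpolating iterates and integrating a loss along a training path are established devices (Benaïm, 1996; Zenke et al., 2017). Our contribution is their use to shorten this proof.

## 2 BACKGROUND AND PROBLEM FORMALIZATION

**The write rule.** At step $t$, the writer filters the current gradient $g_t$ into a direction $u_t$ and sets $M_{t+1}=M_t-\eta_tu_t$. Losses are $L$-smooth, with gradient norms at most $G$. A chunk first written at step $s$ has loss $\ell_s$ and anchor $\widehat g_s=\nabla\ell_s(M_s)$. While that anchor is buffered,

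$$-\langle u_t,\widehat g_s\rangle\le\lambda D_{t,s}+\varepsilon_t,\qquad D_{t,s}:=\sum_{j=s}^{t-1}\eta_j\|u_j\|, \tag{1}$$

where $\lambda$ is the tolerance coefficient and $\varepsilon_t$ is the violation left by the solver. Appendices B and C give the formal setting.

**The bound to be proved.** Let the anchor be protected for $n$ steps. In the source, $n=\widetilde W=KW$ for a buffer of $W$ chunks with $K$ steps per chunk. Put

$$F:=\ell_s(M_{s+n+1})-\ell_s(M_{s+1}),\qquad S:=\sum_{t=s}^{s+n}\eta_t.$$

The general inequality of the source's Theorem 4 is

$$F\le\frac{(\lambda+LG)G}{2}S^2+\sum_{t=s+1}^{s+n}\eta_t\varepsilon_t+\frac{LG^2}{2}\sum_{t=s+1}^{s+n}\eta_t^2. \tag{2}$$

The rest of that theorem specializes Eq. 2 to non-increasing step sizes.

## 3 FORGETTING ALONG THE WRITE PATH

### 3.1 Step Sizes Are Durations

Start a clock when the anchor is taken, and let step $t$ last for time $\eta_t$. The memory then has speed $\|u_t\|\le G$, so by time $r$ it has travelled at most $Gr$. At that moment the tolerance lets the old loss rise at rate at most $\lambda Gr$. The anchor differs from the true gradient by at most $LGr$, which adds at most $LG^2r$ to the rate.

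> **Takeaway 1 — A linear rate integrates to a quadratic bound (Thm. 1)**
>
> At time $r$, a protected loss rises at rate at most $(\lambda+LG)Gr+\varepsilon_t$. The window runs from time $\eta_s$ to time $S$, so
> $$F\le\frac{(\lambda+LG)G}{2}\,(S^2-\eta_s^2)+\sum_{t=s+1}^{s+n}\eta_t\varepsilon_t.$$

### 3.2 What the Argument Removes

**Steps that disappear.** There is no descent lemma, hence no remainder to carry. There is no double sum, hence no identity for $\sum_{j<t}\eta_j\eta_t$. The descent lemma is itself proved by integrating a Lipschitz estimate along a segment (Nesterov, 2004, Lemma 1.2.3). We perform that integration once, along the whole path, and its result is already the theorem.

**Steps that remain.** Like the source, we bound $\|u_t\|$ using feasibility of the origin, and we add and subtract the anchor. Both steps are carried out in Appendix D. No result of the source is assumed.

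## 4 WORST-CASE STREAMS

The shorter argument loses nothing to leading order. On a quadratic loss, a stream can spend its whole tolerance against the anchor while moving at full speed in an almost orthogonal direction. It then incurs both parts of the rate in Takeaway 1 at once.

> **Takeaway 2 — Both terms are needed (Prop. 2)**
>
> For every $\lambda,L,G>0$, some exactly feasible streams attain a fraction of our bound that tends to $n/(n+2)$ as the step size $\eta$ tends to zero. With an inexact solver, a residual $\bar\varepsilon$ can cause forgetting of at least $\bar\varepsilon n\eta$.

## 5 CONCLUSION

ParetoMem's tolerance and the error in its anchors are both controlled by distance travelled. At bounded speed, each grows at most linearly in time. Integrating their combined effect proves the windowed forgetting bound with the optimal leading constant.

## REFERENCES

Anonymous. ParetoMem: A gradient-descent memory for test-time streaming context encoding. Manuscript under double-blind review, n.d.

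Michel Benaïm. A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34(2):437–472, 1996.

Yuri Kuratov, Matvey Kairov, Aydar Bulatov, Ivan Rodkin, and Mikhail Burtsev. GradMem: Learning to write context into memory with test-time gradient descent. *arXiv:2603.13875*, 2026.

Janice Lan, Rosanne Liu, Hattie Zhou, and Jason Yosinski. LCA: Loss change allocation for neural network training. *arXiv:1909.01440*, 2019.

David Lopez-Paz and Marc'Aurelio Ranzato. Gradient episodic memory for continual learning. In *Advances in Neural Information Processing Systems*, 2017.

Qingsen Ma, Dianyun Wang, Jiahong Liu, and Irwin King. Why constrained updates still forget: A functional-path analysis of continual SFT. *arXiv:2610.30191*, 2026.

Seyed Iman Mirzadeh, Mehrdad Farajtabar, Razvan Pascanu, and Hassan Ghasemzadeh. Understanding the role of training regimes in continual learning. *arXiv:2006.06958*, 2020.

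Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Valeria Ruscio, Seth Nabarro, and Keiran Thompson. A step towards forgetting: Optimiser history and the loss of answer mass. *arXiv:2610.03940*, 2026.

Felix Wiewel and Bin Yang. Localizing catastrophic forgetting in neural networks. *arXiv:1906.02568*, 2019.

Friedemann Zenke, Ben Poole, and Surya Ganguli. Continual learning through synaptic intelligence. *arXiv:1703.04200*, 2017.

## A NOTATIONS AND RELATED WORK

**Notations.** The indices $s,t,j$ count write steps, and $r$ is continuous time. Norms are Euclidean, $\Pi_H$ is the projection onto a closed convex set $H$, and $(x)_+=\max\{x,0\}$.

**Constrained updates and forgetting bounds.** GEM (Lopez-Paz & Ranzato, 2017) projects updates onto half-spaces defined by old-task gradients. Mirzadeh et al. (2020) estimate forgetting by curvature times squared displacement, using a Taylor approximation near a minimum.

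Ma et al. (2026, Proposition 1) treat cached gradients and twice continuously differentiable losses. When their probe loss equals the protected loss, they bound forgetting by a sum of tolerances, staleness terms and finite-step remainders. To reach Eq. 2 from there, one must still insert ParetoMem's tolerance and evaluate the double sum. They also give a tight example at zero tolerance, in which the state moves orthogonally to the cached gradient of an isotropic quadratic. Proposition 2(i) uses the same geometry, tilted to exhaust a positive tolerance.

**Interpolated paths.** Joining iterates linearly, with cumulative step size as time, is standard in stochastic approximation (see Benaïm, 1996). Zenke et al. (2017), Wiewel & Yang (2019) and Lan et al. (2019) use path integrals of the gradient to attribute loss changes to parameters. Ruscio et al. (2026) integrate along individual updates to separate the effects of optimizer history and the current gradient. We use the same identity and bound its integrand in terms of elapsed time.

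## B STANDING SETUP AND DEFINITIONS

The setting is that of Appendices C and D of the source.

**Definition B.1 (Trajectory).** Let $\ell_t$ be the loss active at step $t$, and let $g_t=\nabla\ell_t(M_t)$. The states satisfy $M_{t+1}=M_t-\eta_tu_t$ with $\eta_t>0$, and lie in a convex set $\mathcal K\subseteq\mathbb R^P$. The anchor $\widehat g_s$ and drift $D_{t,s}$ are as in Section 2.

**Definition B.2 (Solvers).** The buffer $\mathcal B_t$ is a finite collection of pairs $(a,\xi)$ with $a\in\mathbb R^P$ and $\xi\ge0$. It may include a moving average of evicted anchors. Each pair defines a closed convex set $H_{a,\xi}=\{u:\langle u,a\rangle\ge-\xi\}$ containing $0$. Starting from $u=g_t$, the writer obtains $u_t$ in one of three ways.

(a) *Exact projection:* project $u$ onto the intersection of these sets.

(b) *Sequential passes:* finitely many times, choose a violated pair and set
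$$u\leftarrow u+\frac{-\xi-\langle u,a\rangle}{\|a\|^2+\delta}\,a,\qquad\delta\ge0.$$

(c) *Safeguard:* perform (b), then multiply $u$ by the minimum $\kappa$ of $1$ and the ratios $\xi/|\langle u,a\rangle|$ over the pairs still violated.

**Definition B.3 (Residual).** Set $\varepsilon_t=\max_{(a,\xi)\in\mathcal B_t}(-\xi-\langle u_t,a\rangle)_+$, with $\varepsilon_t=0$ for an empty buffer.

Solver (a) has $\varepsilon_t=0$. So does (c): the choice of $\kappa$ repairs each violated constraint, and moving toward $0$ preserves each satisfied one.

## C ASSUMPTIONS AND DESIGN RULES

**Assumption C.1 (Smoothness).** Each $\ell_t$ is differentiable, and $\|\nabla\ell_t(M)-\nabla\ell_t(M')\|\le L\|M-M'\|$ for all $M,M'\in\mathcal K$.

**Assumption C.2 (Gradient bound).** For every $t$ and $M\in\mathcal K$, $\|\nabla\ell_t(M)\|\le G$.

**Rule C.3 (Tolerance).** Fix $\lambda>0$. An anchor $s$ that is protected at step $t$ appears in $\mathcal B_t$ as the pair $(\widehat g_s,\lambda D_{t,s})$.

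By Definition B.3, Eq. 1 therefore holds at every step at which $s$ is protected.

## D TAKEAWAYS: FORMAL STATEMENTS AND PROOFS

### D.1 Preliminary lemma

**Lemma D.1 (Bounded speed).** *Under Assumption C.2, every solver returns $\|u_t\|\le\|g_t\|\le G$.*

*Proof.* Let $H\ni0$ be closed and convex, and let $p=\Pi_H(v)$. On $[0,1]$, the function $\theta\mapsto\|v-\theta p\|^2$ is minimal at $1$, so its derivative there is nonpositive. Thus $\|p\|^2\le\langle v,p\rangle$, and $\|p\|\le\|v\|$. This covers (a). A step of (b) replaces $u$ by $(1-\rho)u+\rho\,\Pi_{H_{a,\xi}}(u)$, with $\rho=\|a\|^2/(\|a\|^2+\delta)\in(0,1]$; here $a\ne0$ because the pair is violated. The last step of (c) multiplies by $\kappa\in[0,1]$. Neither operation increases the norm. □

### D.2 Proof of Takeaway 1: windowed forgetting bound

**Theorem 1 (Windowed forgetting).** *Under Assumptions C.1–C.2 and Rule C.3, suppose that $s$ is protected at steps $s+1,\dots,s+n$, where $n\ge1$. With $S=\sum_{t=s}^{s+n}\eta_t$,*

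$$F=\ell_s(M_{s+n+1})-\ell_s(M_{s+1})\le\frac{(\lambda+LG)G}{2}\,(S^2-\eta_s^2)+\sum_{t=s+1}^{s+n}\eta_t\varepsilon_t. \tag{3}$$

*If the step sizes are non-increasing and $\varepsilon_t\le\bar\varepsilon$, then*

$$F\le\frac{(\lambda+LG)G}{2}\,n(n+2)\,\eta_s^2+\bar\varepsilon\,n\eta_s. \tag{4}$$

*Proof.* Let $\gamma:[0,S]\to\mathcal K$ start at $M_s$ and, for $t=s,\dots,s+n$ in turn, move with velocity $-u_t$ for time $\eta_t$. It joins successive iterates by segments, so it stays in $\mathcal K$, with $\gamma(\eta_s)=M_{s+1}$ and $\gamma(S)=M_{s+n+1}$.

By Lemma D.1, the length travelled by time $r$ is at most $Gr$. During step $t$, this length bounds both $D_{t,s}$ and $\|\gamma(r)-M_s\|$. Hence, inside any step $t>s$, Eq. 1, Cauchy–Schwarz and smoothness give

$$\frac{d}{dr}\ell_s(\gamma(r))=\underbrace{-\langle u_t,\widehat g_s\rangle}_{\le\ \lambda Gr+\varepsilon_t}+\underbrace{\big\langle u_t,\nabla\ell_s(M_s)-\nabla\ell_s(\gamma(r))\big\rangle}_{\le\ G\cdot LGr}\le(\lambda+LG)Gr+\varepsilon_t. \tag{5}$$

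The function $\ell_s\circ\gamma$ is continuous and piecewise $C^1$, so integrating from $\eta_s$ to $S$ gives Eq. 3. Substituting $\eta_t\le\eta_s$ and $\varepsilon_t\le\bar\varepsilon$ gives Eq. 4. □

**Remark: Recovery of the source's statement.** Eq. 3 implies Eq. 2, which is the source's Eq. 15. For $\bar\varepsilon=0$, Eq. 4 implies its Eq. 16,

$$F\le\frac{(\lambda+LG)G}{2}(n+1)^2\eta_s^2+\frac{LG^2}{2}n\eta_s^2=O\big((\lambda+LG)Gn^2\eta_s^2\big).$$

With $\lambda=\Theta(LG)$ and $n=KW$, this is $O(LG^2K^2W^2\eta_s^2)$.

For an inexact solver and fixed $\lambda,L,G$, the right side of Eq. 4 is $O(n^2\eta_s^2)$ exactly when $\bar\varepsilon=O(n\eta_s)$. The final condition in the source's statement appears to be misprinted, since it does not involve $\bar\varepsilon$. The condition given here is the one derived in Step 5 of its proof.

**Remark: The curvature term.** The source's calculation can also cancel this term, by retaining the negative diagonal sum that it discards in Step 4. Doing so gives Eq. 3 with a further $\frac{\lambda G}{2}\sum_{t=s+1}^{s+n}\eta_t^2$ subtracted. Our proof gives the same refinement. If step $t$ starts at time $r_t$, use $D_{t,s}\le Gr_t$ in Eq. 5, which saves $\lambda G\int_{r_t}^{r_t+\eta_t}(r-r_t)\,dr=\lambda G\eta_t^2/2$. The advantage of the new proof is that the curvature term never has to be introduced.

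### D.3 Proof of Takeaway 2: matching examples

The following examples are not needed for Theorem 1.

**Proposition 2 (Sharpness).** *Fix $\lambda,L,G>0$ and $n\ge1$. Take $K=1$, $W=n$ and a constant step size $\eta$. For all sufficiently small $\eta$, there are streams satisfying Assumptions C.1–C.2 and Rule C.3 with the following properties.*

(i) (Leading constant.) *Under any of the three solvers, $\varepsilon_t\equiv0$ and, as $\eta\to0$,*
$$F=\frac{(\lambda+LG)G}{2}\,n^2\eta^2+O(\eta^3).$$

(ii) (Solver term.) *For any fixed $0<\bar\varepsilon\le G^2/4$, one sequential pass with $\delta=G^2$ gives $\varepsilon_t=\bar\varepsilon$ throughout the window and $F\ge\bar\varepsilon n\eta$.*

*Proof.* In both streams, $s$ is the first step, $M_s=0$ and $u_s=g_s$. No anchor is evicted before the window ends, so there is no moving-average constraint.

(i) Let $\eta\le\min\{G/(2\lambda n),\,1/(2L(n+1))\}$, and let $\mathcal K\subset\mathbb R^2$ be the closed disc of radius $G/(2L)$ about $0$. For $k=1,\dots,n$, put $a_k=\lambda\eta(2k-1)$ and $b_k=\sqrt{G^2-a_k^2}$, and define

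$$\ell_s(x,y)=\frac G2x+\frac L2(x^2+y^2),\qquad\ell_{s+k}(x,y)=-a_kx-b_ky.$$

Both assumptions hold on $\mathcal K$, and $\widehat g_s=(G/2,0)$.

We show by induction that the solver changes no gradient. If this holds before step $s+k$, then $D_{s+k,s}=\eta G(k-\frac12)$, and

$$\langle g_{s+k},\widehat g_s\rangle=-Ga_k/2=-\lambda D_{s+k,s}.$$

Every other anchor lies in the same quadrant as $g_{s+k}$, so its inner product with $g_{s+k}$ is nonnegative. Thus $g_{s+k}$ is feasible and is returned unchanged. The total path length is $\eta G(n+\frac12)\le G/(2L)$, so the trajectory stays in $\mathcal K$.

Since $\sum_ka_k=\lambda\eta n^2$ and $b_k=G+O(\eta^2)$,

$$M_{s+1}=\Big(-\frac{\eta G}2,\ 0\Big),\qquad M_{s+n+1}=\Big(-\frac{\eta G}2+\lambda n^2\eta^2,\ nG\eta+O(\eta^3)\Big).$$

The linear part of $\ell_s$ rises by $\lambda Gn^2\eta^2/2$, and the quadratic part rises by $LG^2n^2\eta^2/2+O(\eta^3)$.

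(ii) Let $\eta\le G/(2\lambda n)$ and $\mathcal K=[-(n+1)G\eta,\,(n+1)G\eta]$. Set $\ell_s(x)=Gx$ and, recursively for $t=s+1,\dots,s+n$,

$$\ell_t(x)=-\frac{\lambda D_{t,s}+2\bar\varepsilon}{G}\,x.$$

Inductively $D_{t,s}\le nG\eta$, so $|g_t|\le G$, and the trajectory stays in $\mathcal K$. The correction for anchor $s$ adds $\bar\varepsilon/G$ to $g_t$. The direction is negative both before and after this correction, as are all other anchors, so no other correction occurs. Hence $u_t=-(\lambda D_{t,s}+\bar\varepsilon)/G$ and $\varepsilon_t=\bar\varepsilon$. Each of the $n$ steps raises $\ell_s$ by $\eta(\lambda D_{t,s}+\bar\varepsilon)\ge\eta\bar\varepsilon$. □

In (i), the ratio of $F$ to the right side of Eq. 3 tends to $n/(n+2)$ as $\eta\to0$. Letting $n$ grow shows that no smaller coefficient can replace $(\lambda+LG)G/2$ for all windows. Part (ii) shows that $\bar\varepsilon=O(n\eta)$ is necessary for an $O(n^2\eta^2)$ guarantee in the worst case.

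## E LIMITATIONS AND FUTURE WORK

**Projection of the state.** As in the source's theorem, the update analyzed is $M_{t+1}=M_t-\eta_tu_t$. An active projection onto $\mathcal K$ changes the velocity of the path, and Eq. 1 need not hold for the new velocity.

**Scope of protection.** Theorem 1 concerns the write loss of a chunk whose own anchor is buffered. It gives no guarantee for that chunk after eviction. Converting a bound on write loss into one on retrieval accuracy would require further assumptions on the read phase.
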